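# Two Restarted Hybrid Conjugate Gradient Methods with Q-Superlinear Convergence at Smooth Nondegenerate Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid Hestenes–Stiefel/Dai–Yuan methods of Andrei and of Babaie-Kafaki and Mahdavi-Amiri, the conjugate gradient parameter is chosen to imitate the Newton direction. We show that, with adaptive restarts, an interpolation line search and a vanishing correction of the last step before each restart, the imitation succeeds asymptotically at every iteration and in every dimension $n$. The resulting method is Q-superlinearly convergent whenever its iterates converge to a minimizer near which the Hessian is positive definite and Lipschitz continuous. This covers every starting point for a uniformly convex function with Lipschitz Hessian. The method stores a fixed number of vectors and eventually needs at most two gradients per iteration. Under the same assumptions, a second method, which inserts gradient steps and also needs $O(n)$ storage, attains Q-order $1+1/(20n)$. Conversely, for $n\ge6$, no deterministic two-term method that evaluates the function only in its search planes can guarantee an order above $2^{1/\lfloor (n-1)/5\rfloor}$. The best Q-order in this class is therefore $1+\Theta(1/n)$. The results are asymptotic and assume exact arithmetic.

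**Keywords:** unconstrained optimization, conjugate gradient method, Newton direction, Q-superlinear convergence, order of convergence.

**AMS Subject Classification:** 65K05; 90C30; 90C53.

## 1 Introduction

Conjugate gradient (CG) methods are among the standard tools for minimizing a function of many variables when no matrix can be stored. They address the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is continuously differentiable, by the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\tag{1.2}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{1.3}$$

with $g_k=\nabla f(x_k)$. The choice $\beta_k=0$ is called a restart. The steplength is commonly required to satisfy the strong Wolfe conditions

$$f(x_k+s_k)-f(x_k)\le\delta g_k^Ts_k,\tag{1.4}$$

$$|\nabla f(x_k+s_k)^Ts_k|\le-\sigma g_k^Ts_k,\tag{1.5}$$

in which we take $0<\delta<1/2$ and $\delta<\sigma<1$. With $y_k=g_{k+1}-g_k$ and the Euclidean norm $\|\cdot\|$, the parameters of Hestenes and Stiefel (HS) [15] and of Dai and Yuan (DY) [7] are

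$$\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}.$$

Other choices are reviewed in [14].

Andrei [1] took a convex combination of these two parameters and determined its weight by comparing $d_{k+1}$ with the Newton direction. Babaie-Kafaki and Mahdavi-Amiri [2] refined the comparison by means of a hybrid secant equation, and proved $\liminf\|g_k\|=0$ under descent and further assumptions. The comparison imposes $n$ equations on one unknown. It thus leaves open whether CG steps can really follow Newton steps, that is, whether one can have

$$\|s_k+\nabla^2f(x_k)^{-1}g_k\|=o(\|s_k\|).\tag{1.6}$$

Suppose that $x_k$ tends to a minimizer $x^*$ near which the Hessian is positive definite and Lipschitz continuous. The vector on the left of (1.6) is then $x_{k+1}-x^*+O(\|x_k-x^*\|^2)$. Hence, as in the characterization of Dennis and Moré [11], (1.6) is equivalent to Q-superlinear convergence,

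$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).\tag{1.7}$$

The classical results suggest that (1.7) is out of reach. Crowder and Wolfe [6] showed that the CG method without restarts may converge only linearly. Powell [19] proved that on a convex quadratic, with an arbitrary downhill first direction, it either terminates or converges only linearly. With exact line searches and a restart every $n$ steps, Cohen [5] obtained $n$-step quadratic convergence, which Ritter [20] sharpened. These estimates concern whole cycles and give no superlinear bound for the steps inside a cycle. The more recent analyses [8, 16] concern global linear and sublinear rates.

Outside the CG class, truncated Newton methods achieve (1.7) by running an inner iteration at each step [10]. The limited memory method of [3] recovers the BFGS rate if it may store up to $n$ pairs of vectors. We know of no earlier method (1.2)–(1.3), with $O(n)$ storage and a bounded number of evaluations per step, for which (1.7) has been proved for nonquadratic functions in arbitrary dimension.

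Here, we give two such methods. The first starts from any parameter between $\beta_k^{HS}$ and $\beta_k^{DY}$, including those of [1, 2]. It uses an interpolation line search and adaptive restarts, and it corrects the last step of each cycle by factors tending to one. Under the above assumptions on $x^*$, it satisfies (1.6) and (1.7). The second method adds gradient steps and attains Q-order $1+1/(20n)$. Neither method is claimed to be faster over a whole cycle than the method in [5]. What is new is that every single step becomes a Newton step asymptotically.

The methods are described in Section 2 and analyzed in Section 3. In Section 4, we prove that the order $1+\Theta(1/n)$ is optimal among deterministic two-term methods that evaluate $f$ only in their search planes. Section 5 contains the conclusions.

## 2 Two Hybrid CG Methods

We first explain the idea on a strictly convex quadratic whose Hessian $H$ has simple eigenvalues $\lambda_i$. Let $c_i\neq0$ be the components of $g_0$ along the eigenvectors. If the $|c_i|$ have very different magnitudes, then each step of the linear CG method essentially removes the largest remaining component. Every step then reduces the gradient by a large factor. So we try to start each cycle from a gradient of this kind.

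The last nonzero gradient $g_{n-1}$ has components proportional to

$$\frac{1}{\chi_ic_i},\qquad \chi_i=\prod_{l\ne i}(\lambda_i-\lambda_l).\tag{2.1}$$

This is the classical relation between the weights of a Jacobi matrix and those of its reversal [4]. If the last step stops slightly short of the minimizer, the new gradient is a multiple of $g_{n-1}$. If it misses the minimizer in the direction $g_{n-1}$, the new gradient is a multiple of $Hg_{n-1}$. Both steps have the form (1.2)–(1.3).

When these two endings are used in successive cycles, the reciprocals in (2.1) cancel, and $c_i$ is replaced by a common multiple of $\lambda_ic_i$. The restarts thus carry out the power method, which separates the magnitudes of the components. For a nonquadratic function, the deliberate error must dominate the nonlinear terms. We must also allow for multiple eigenvalues and negligible components.

We now define the methods. Fix $a>0$ and $\nu$ such that

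$$2na<\nu<1-2na.\tag{2.2}$$

Every $\nu\in(0,1)$ is admissible for small $a$. Along a descent direction $d$ at $x_k$, the line search first tries the interpolation steplength

$$\frac{-g_k^Td}{2\,\big(f(x_k+d)-f(x_k)-g_k^Td\big)}.\tag{2.3}$$

It returns this value if it is defined, is positive and satisfies (1.4)–(1.5). Otherwise, it returns any positive steplength satisfying (1.4)–(1.5). The methods stop at any point where a zero gradient is found.

**A cycle of type $t\in\{0,1\}$.** Number the iterates of the cycle from zero. Put $\gamma=\|g_0\|$, $\tau=\gamma^a$, $\hat d_0=-g_0$ and $k=0$.

1. Obtain $\hat\alpha_k$ from the line search along $\hat d_k$. Put $\hat x_{k+1}=x_k+\hat\alpha_k\hat d_k$ and $\hat g_{k+1}=\nabla f(\hat x_{k+1})$.

2. Go to Step 4 if
$$\|\hat g_{k+1}\|\le\tau\|g_k\|.\tag{2.4}$$

3. Put $d_k=\hat d_k$ and $x_{k+1}=\hat x_{k+1}$. Choose any $\hat\beta_k$ between $\beta_k^{HS}$ and $\beta_k^{DY}$, and put $\hat d_{k+1}=-g_{k+1}+\hat\beta_kd_k$. If $k+1=n$ or $g_{k+1}^T\hat d_{k+1}\ge0$, end the cycle. Otherwise, increase $k$ by one and go to Step 1.

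4. Put $\varepsilon=\max\{\|\hat g_{k+1}\|/\|g_k\|,\ \gamma^\nu\}$. If $\varepsilon<1$, form the *corrected step*
$$\alpha_k=(1-\varepsilon)\hat\alpha_k,\qquad d_k=-g_k+\frac{\hat\beta_{k-1}}{(1-\varepsilon)^t}\,d_{k-1},\tag{2.5}$$
where the last term is absent for $k=0$. Take this step if $g_k^Td_k<0$ and (1.4)–(1.5) hold. In all other cases, put $x_{k+1}=\hat x_{k+1}$. End the cycle.

**Method A** performs cycles of types $0,1,0,1,\dots$, each starting where the preceding one ended.

Since (1.5) gives $\beta_k^{DY}>0$, Step 3 also admits the nonnegative parameter $(1-\theta_k)\max\{\beta_k^{HS},0\}+\theta_k\beta_k^{DY}$ of [2], for any $\theta_k\in[0,1]$.

In Method A, the speed at which the components separate depends on the eigenvalues. Our second method removes this dependence. Call a cycle *complete* if it ends with the corrected step and $\varepsilon=\gamma^\nu$. For a complete cycle of $r$ steps, let $b_k=\|g_{k+1}\|^2/\|g_k\|^2$ and define the symmetric tridiagonal $r\times r$ matrix $T$ by

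$$T_{kk}=\frac1{\hat\alpha_k}+\frac{b_{k-1}}{\hat\alpha_{k-1}},\qquad T_{k,k+1}=-\frac{\sqrt{b_k}}{\hat\alpha_k}.\tag{2.6}$$

The indices start at zero, and the second term of $T_{00}$ is omitted. This matrix has an $LDL^T$ factorization with pivots $1/\hat\alpha_k>0$, and its entries $T_{k,k+1}$ are nonzero. Hence it has eigenvalues $\mu_1>\dots>\mu_r>0$, and the last components of its unit eigenvectors are nonzero. Denote their absolute values by $w_1,\dots,w_r$, and put $w=\min_lw_l$.

A *sweep* consists of $r$ successive steepest descent steps with the steplengths

$$\frac{1-\eta_l}{\mu_l},\qquad \eta_l=\tau^{r+1-l}\frac{w}{w_l},\qquad l=1,\dots,r.\tag{2.7}$$

If one of these steps violates (1.4), it is not taken and the sweep is interrupted.

**Method B** performs cycles of type $0$ and inserts a sweep after each complete cycle.

Method B stores $O(n)$ additional scalars. The $\mu_l$ and $w_l$ are of the kind computed by Golub and Welsch [13], and full eigenvectors are not needed. Reciprocal Ritz values serve as gradient steplengths in Fletcher's method [12], and the alignment of gradients with eigenvectors is exploited, for example, in [9]. The new features here are the deliberate errors in (2.5) and (2.7).

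## 3 Convergence Analysis

We first establish global convergence. We then describe the effect of one cycle near a minimizer and deduce the rates of both methods. Throughout, we suppose that the methods do not stop, and $\gamma_j$ denotes the gradient norm at the start of the $j$th cycle.

ASSUMPTIONS 1. The level set $\{x: f(x)\le f(x_0)\}$ is bounded, and $\nabla f$ is Lipschitz continuous on it with constant $L$.

ASSUMPTIONS 2. The iterates converge to a stationary point $x^*$. Near $x^*$, the Hessian exists and is Lipschitz continuous, and $H=\nabla^2f(x^*)$ is positive definite.

DEFINITION 1. A sequence converging to $x^*$ has Q-order at least $q>1$ if $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^q)$.

**Theorem 1.** *Under Assumptions 1, Methods A and B are well defined and $\sum_j\gamma_j^2<\infty$. If $f$ is uniformly convex with locally Lipschitz Hessian, then Assumptions 1 and 2 hold for both methods and every $x_0$.*

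*Proof.* Steplengths satisfying (1.4)–(1.5) exist along every descent direction [18, Lemma 3.1], and every accepted step decreases $f$. Each cycle begins with a step $-\alpha g$ satisfying (1.4)–(1.5). From (1.5), we get $\alpha\ge(1-\sigma)/L$, so this step decreases $f$ by at least $\delta(1-\sigma)\gamma_j^2/L$. Summation gives the first claim.

Under the second hypothesis, the level set is compact and convex, so Assumptions 1 hold. Since $\gamma_j\to0$ and $f(x_k)$ decreases, $f(x_k)$ tends to the minimum value. Hence $x_k$ tends to the unique minimizer. $\square$

For the rest of this section, Assumptions 1 and 2 are in force. Let $\lambda_1>\dots>\lambda_m$ be the distinct eigenvalues of $H$, and let $P_i$ be the orthogonal projectors onto their eigenspaces.

We write $u\lesssim v$ for $u=O(v)$, and $u\asymp v$ for $u\lesssim v\lesssim u$. In the lemmas, the implied constants depend only on $f$, $x^*$, $n$ and the parameters. A cycle is *late* if its index is sufficiently large, and $o(\cdot)$ refers to this index tending to infinity. By (2.2),

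$$\gamma^\nu=o(\tau^{2n}),\qquad \gamma=o(\gamma^\nu\tau^{2n}).\tag{3.1}$$

For $x$ near $x^*$, $g=\nabla f(x)$ and $s=O(\|g\|)$, we have $\|g\|\asymp\|x-x^*\|$ and

$$\begin{aligned}\nabla f(x+s)&=g+Hs+O(\|g\|^2),\\ f(x+s)&=f(x)+g^Ts+\tfrac12s^THs+O(\|g\|^3).\end{aligned}\tag{3.2}$$

We compare a cycle with the linear CG process started from a vector $v\ne0$. It is given by $\bar g_0=v=-\bar d_0$ and

$$\bar\alpha_k=\frac{\|\bar g_k\|^2}{\bar d_k^TH\bar d_k},\quad \bar g_{k+1}=\bar g_k+\bar\alpha_kH\bar d_k,\quad \bar\beta_k=\frac{\|\bar g_{k+1}\|^2}{\|\bar g_k\|^2},\quad \bar d_{k+1}=-\bar g_{k+1}+\bar\beta_k\bar d_k.$$

The following standard facts [15, 18] hold up to and including the first zero gradient, which occurs after at most $m$ steps.

- We have $\bar g_k=R_k(H)v$, where $R_k$ is a polynomial of degree $k$ with $R_k(0)=1$ and all zeros in $[\lambda_m,\lambda_1]$.
- The polynomial $R_k$ minimizes $\|H^{-1/2}R(H)v\|$ subject to $\deg R\le k$ and $R(0)=1$.
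- The vector $\bar g_k$ is orthogonal to $v,Hv,\dots,H^{k-1}v$.

Put $c_i=\|P_iv\|$. Denote these numbers in decreasing order by $c_{[1]}\ge\dots\ge c_{[m]}$, and put $c_{[m+1]}=0$.

**Lemma 1.** *The following estimates hold uniformly in $v$.*

*(i) $\|\bar d_k\|\asymp\|\bar g_k\|\asymp c_{[k+1]}$.*

*(ii) Let $c_{[r]}>0$, and let $\rho=c_{[r+1]}/c_{[r]}$ be sufficiently small. Let $\mathcal I$ be the set of indices of the $r$ largest $c_i$, and put $\chi_i=\prod_{l\in\mathcal I\setminus\{i\}}(\lambda_i-\lambda_l)$. There is a number $K$ with $|K|\asymp c_{[r]}^2$ such that*

$$c_i^2R_{r-1}(\lambda_i)=K\big(\chi_i^{-1}+O(\rho^2)\big),\qquad c_i^2R_r(\lambda_i)=K\,O(\rho^2),\qquad i\in\mathcal I.\tag{3.3}$$

*Moreover, $|R_r(\lambda_i)|\asymp1$ for $i\notin\mathcal I$.*

*Proof.* (i) Compare $R_k$ with the polynomial of degree $k$ that equals one at zero and vanishes at the eigenvalues with the $k$ largest $c_i$. This gives $\|\bar g_k\|\lesssim c_{[k+1]}$.

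For $k<m$, Lagrange interpolation expresses $R_k(0)=1$ as a bounded linear combination of the values of $R_k$ at any $k+1$ eigenvalues. So $|R_k(\lambda_i)|\gtrsim1$ for one of the $k+1$ largest components, and $\|\bar g_k\|\gtrsim c_{[k+1]}$. The estimate of $\bar d_k$ follows from $\|\bar d_k\|^2=\|\bar g_k\|^4\sum_{l\le k}\|\bar g_l\|^{-2}$, which holds when $\bar g_k\ne0$.

(ii) Put $K=\bar g_{r-1}^TH^{r-1}v$. By orthogonality, $\|\bar g_{r-1}\|^2$ equals $K$ times the leading coefficient of $R_{r-1}$. Hence $|K|\asymp c_{[r]}^2$.

Let $\ell_i$, $i\in\mathcal I$, be the Lagrange basis polynomials for the nodes $\lambda_l$, $l\in\mathcal I$. They have degree $r-1$ and leading coefficients $1/\chi_i$. Therefore,

$$\bar g_{r-1}^T\ell_i(H)v=K/\chi_i,\qquad \bar g_r^T\ell_i(H)v=0.$$

For $k=r-1$ and $k=r$, we also have $\bar g_k^T\ell_i(H)v=c_i^2R_k(\lambda_i)+O(c_{[r+1]}^2)$. This proves (3.3).

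In particular, $R_r(\lambda_i)=O(\rho^2)$ for $i\in\mathcal I$. Interpolating at these nodes and at zero, we obtain

$$R_r(\lambda)=\prod_{i\in\mathcal I}(1-\lambda/\lambda_i)+O(\rho^2)$$

on $[0,\lambda_1]$, which gives the last claim. $\square$

The next comparison is of the type used by Cohen [5].

**Lemma 2.** *Suppose that (2.4) has failed in the first $k$ iterations of a late cycle, where $0\le k<n$. Let $v$ satisfy*

$$E:=\|v-g_0\|+\gamma^2\lesssim\gamma^\nu\min_{l\le k}\|g_l\|.\tag{3.4}$$

*Then, for $l\le k$, the direction $\hat d_l$ is a descent direction, the steplength (2.3) is accepted, and*

$$\begin{gathered}g_l=\bar g_l+O(E),\qquad \hat d_l=\bar d_l+O(E),\\ \hat\alpha_l=\bar\alpha_l+O(E/\|g_l\|),\qquad \hat g_{l+1}=\bar g_{l+1}+O(E).\end{gathered}$$

*Furthermore, every step $s=\bar\alpha_l\bar d_l+o(\|g_l\|)$ from $x_l$ is a descent step satisfying (1.4)–(1.5).*

*Proof.* The first two estimates hold for $l=0$. Suppose that they hold for some $l\le k$, and put $\zeta=E/\|g_l\|=o(1)$. Then $\bar g_l\ne0$, and Lemma 1 gives

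$$\|\hat d_l\|\asymp\|\bar g_l\|\asymp\|g_l\|\lesssim\gamma,\qquad \bar\alpha_l\asymp1.$$

Since $E\ge\gamma^2$, we also have $\|g_l\|\lesssim\zeta$. By (3.2), the numerator and denominator of (2.3) are $(1+O(\zeta))\|\bar g_l\|^2$ and $(1+O(\zeta))\bar d_l^TH\bar d_l$, respectively. Thus $\hat d_l$ is a descent direction, and (2.3) equals $\bar\alpha_l+O(\zeta)$.

For $s=\bar\alpha_l\bar d_l+o(\|g_l\|)$, we have $g_l^Ts=-(1+o(1))\bar\alpha_l\|g_l\|^2$, and (3.2) yields

$$f(x_l+s)-f(x_l)=\big(\tfrac12+o(1)\big)g_l^Ts,\qquad \nabla f(x_l+s)^Ts=o(\|g_l\|^2).$$

So (1.4)–(1.5) hold. In particular, (2.3) is accepted, and (3.2) gives $\hat g_{l+1}=\bar g_{l+1}+O(E)$.

If $l<k$, then $g_{l+1}=\hat g_{l+1}$. We have $\bar g_{l+1}^T\bar g_l=0$ and $\|\bar g_{l+1}\|\lesssim\|\bar g_l\|$. Hence, for some $\theta\in[0,1]$,

$$\hat\beta_l=\frac{\|g_{l+1}\|^2-(1-\theta)g_{l+1}^Tg_l}{d_l^Ty_l}=\frac{\|\bar g_{l+1}\|^2+O(E\|g_l\|)}{\|\bar g_l\|^2+O(E\|g_l\|)}=\bar\beta_l+O(\zeta).$$

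Therefore $\hat d_{l+1}=\bar d_{l+1}+O(E)$. The induction has at most $n$ stages, so the constants are uniform. $\square$

From now on, $c_i=\|P_ig_0\|$ refers to the first gradient of a cycle. We denote its final gradient by $g^+$, and put $c_i^+=\|P_ig^+\|$ and $\gamma^+=\|g^+\|$.

**Lemma 3.** *A late cycle of type $t$ ends with the corrected step after $r\le m$ iterations, and*

$$\begin{gathered}\|g_k\|\asymp c_{[k+1]}\quad(0\le k<r),\qquad c_{[k+1]}\gtrsim\tau c_{[k]}\quad(1\le k<r),\\ c_{[r+1]}\lesssim\varepsilon c_{[r]}\le\tau c_{[r]}.\end{gathered}\tag{3.5}$$

*Let $\mathcal I$, called the active set of the cycle, consist of the indices of the $r$ largest $c_i$. With $\chi_i$ as in Lemma 1, there are numbers $\kappa\asymp\varepsilon c_{[r]}^2$ and $S_i\asymp1$ such that*

$$c_i^+=(1+O(\tau))\frac{\kappa\lambda_i^t}{|\chi_i|c_i}\quad(i\in\mathcal I),\qquad c_i^+=S_ic_i+O(\gamma^2)\quad(i\notin\mathcal I).\tag{3.6}$$

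*In particular,*

$$\gamma^+\asymp\varepsilon c_{[r]},\qquad \frac{c_i^+}{\gamma^+}\asymp\frac{c_{[r]}}{c_i}\gtrsim\tau^{n-1}\quad(i\in\mathcal I).\tag{3.7}$$

*Proof.* As long as (2.4) has failed, we have $\|g_k\|\ge\tau^k\gamma$. By (3.1), Lemma 2 applies with $v=g_0$ and $E=\gamma^2$. So the descent test in Step 3 cannot end the cycle early.

If $\bar g_{k+1}=0$, then $\|\hat g_{k+1}\|=O(\gamma^2)=o(\tau\|g_k\|)$. Hence (2.4) first holds for some $k=r-1<m$. At that iteration $\varepsilon\le\tau$, and the corrected step is accepted by Lemma 2.

Lemmas 1 and 2 now give the first two estimates in (3.5). The third follows from

$$c_{[r+1]}\asymp\|\bar g_r\|\le\|\hat g_r\|+O(\gamma^2)\lesssim\varepsilon\|g_{r-1}\|.$$

The final point of the cycle is $\hat x_r-\varepsilon\hat\alpha_{r-1}\hat d_{r-1}$ if $t=0$, and $\hat x_r+\varepsilon\hat\alpha_{r-1}g_{r-1}$ if $t=1$. By (3.2) and Lemma 2,

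$$g^+=S(H)g_0+O(\gamma^2),\qquad S(\lambda)=(1-\varepsilon)^{1-t}R_r(\lambda)+\varepsilon(\hat\alpha_{r-1}\lambda)^tR_{r-1}(\lambda).$$

We apply Lemma 1(ii) with $\rho\lesssim\varepsilon$. For $i\notin\mathcal I$, it gives $|S(\lambda_i)|\asymp1$. For $i\in\mathcal I$, it gives

$$c_i|S(\lambda_i)|=(1+O(\varepsilon))\frac{\kappa\lambda_i^t}{|\chi_i|c_i},\qquad \kappa=\varepsilon\hat\alpha_{r-1}^t|K|.$$

Since $c_{[r]}\gtrsim\tau^{n-1}\gamma$, we have $\kappa/c_i\gtrsim\gamma^{1+\nu}\tau^{2n-2}$. By (3.1), the term $O(\gamma^2)$ therefore causes a relative error $o(\tau^2)$. This proves (3.6), and (3.7) follows from (3.5) and (3.6). $\square$

**Lemma 4.** *If a late cycle is followed immediately by another cycle with active set $\mathcal I^+$, then $\mathcal I\subseteq\mathcal I^+$. The inclusion is strict if $\varepsilon>\gamma^\nu$.*

*Proof.* By (3.7), the threshold $\tau^+=(\gamma^+)^a$ of the second cycle is $o(\tau)$. Applying (3.5) to that cycle, we obtain

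$$c_l^+=o(\tau c_i^+),\qquad i\in\mathcal I^+,\ l\notin\mathcal I^+.\tag{3.8}$$

List the indices in $\mathcal I$ in order of increasing $c_i$. By (3.7) and (3.5), the first one has $c_i^+\asymp\gamma^+$, and each subsequent value of $c_i^+$ is at least a constant times $\tau$ times the preceding one. The index of the largest component of $g^+$ belongs to $\mathcal I^+$. So (3.8) shows, one index at a time, that the whole list belongs to $\mathcal I^+$.

If $\varepsilon>\gamma^\nu$, then $\|\hat g_r\|=\varepsilon\|g_{r-1}\|\asymp\gamma^+$, while $\gamma^2=o(\gamma^+)$. Hence $c_{[r+1]}\asymp\|\bar g_r\|\asymp\gamma^+$. By (3.6), some $i\notin\mathcal I$ has $c_i^+\asymp\gamma^+$. This index belongs to $\mathcal I^+$ by (3.8). $\square$

We can now prove the first main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold for Method A. Let $\omega=\max_{i<m}\lambda_{i+1}/\lambda_i<1$, with $\omega=1/2$ if $m=1$. Then*

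$$\|x_{k+1}-x^*\|\le C\,\omega^{k/(2m)}\|x_k-x^*\|\tag{3.9}$$

*for all large $k$, where $k$ counts all iterations and $C$ may depend on the run. In particular, (1.6) and (1.7) hold. Moreover, late cycles have at most $m$ steps, $\gamma_{j+1}=O(\gamma_j^{1+\nu})$, and each late iteration uses at most three function values and two gradients.*

*Proof.* By Lemma 4, the active set is eventually a fixed set $\mathcal I$, and then $\varepsilon=\gamma_j^\nu$ in cycle $j$. So (3.7) gives $\gamma_{j+1}=O(\gamma_j^{1+\nu})$. Consequently, $\tau_j=\gamma_j^a$ tends to zero faster than any geometric sequence.

Let $c_i^{(j)}$ denote the components at the start of cycle $j$. We number the cycles from zero, so that the even ones have type $0$. The numbers $\chi_i$ are the same in all late cycles. For large even $j$, two applications of (3.6) therefore give

$$\frac{c_i^{(j+2)}}{c_l^{(j+2)}}=(1+O(\tau_j))\,\frac{\lambda_i}{\lambda_l}\,\frac{c_i^{(j)}}{c_l^{(j)}},\qquad i,l\in\mathcal I.$$

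Since $\sum_j\tau_j<\infty$, we obtain $c_i^{(j)}/c_l^{(j)}\asymp(\lambda_i/\lambda_l)^{j/2}$ for even $j$, with constants depending on the run. By (3.6), the same holds for odd $j$ with the exponent $-j/2$.

Hence the smaller of any two active components is $O(\omega^{j/2})$ times the larger. By (3.5), each of the first $r-1$ steps of cycle $j$ multiplies the gradient norm by $O(\omega^{j/2})$. By (3.7), the last step multiplies it by $O(\gamma_j^\nu)$, which is also $O(\omega^{j/2})$.

Iteration $k$ lies in a cycle with $j\ge k/m-O(1)$, and $\|g_k\|\asymp\|x_k-x^*\|$. This proves (3.9).

Finally, (2.3) is accepted in all late iterations. Such an iteration needs only $f(x_k+\hat d_k)$, $f(\hat x_{k+1})$ and $\hat g_{k+1}$, together with one more function value and gradient in Step 4. $\square$

To analyze Method B, we need the effect of a sweep.

**Lemma 5.** *Consider a late complete cycle with $\mathcal I=\{i_1<\dots<i_r\}$. Then $w_l\asymp c_{[r]}/c_{i_l}$. If $g^{(p)}$ is the gradient after $p\ge0$ steps of the following sweep, then $\|g^{(p)}\|\lesssim\gamma^+$ and*

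$$\|P_{i_l}g^{(p)}\|\asymp\begin{cases}\tau^{r+1-l}w\gamma^+,&l\le p,\\ w_l\gamma^+,&l>p.\end{cases}\tag{3.10}$$

*All quantities in (3.10) are $\gtrsim\tau^{2n-1}\gamma^+$. For $i\notin\mathcal I$, there are numbers $S_{i,p}\asymp1$ such that*

$$\|P_ig^{(p)}\|=S_{i,p}c_i^++O\big((\gamma^+)^2\big).\tag{3.11}$$

*Proof.* We apply Lemma 2 again, now with $k=r-1$ and $v=\sum_{i\in\mathcal I}P_ig_0$. Condition (3.4) follows from (3.1), (3.5) and $\varepsilon=\gamma^\nu$. Thus $T=\bar T+O(\gamma^\nu)$, where $\bar T$ is formed as in (2.6) from the linear process started at $v$.

This process ends after exactly $r$ steps. Its recurrences give

$$H\bar g_k=\frac{\bar g_k-\bar g_{k+1}}{\bar\alpha_k}+\frac{\bar\beta_{k-1}}{\bar\alpha_{k-1}}(\bar g_k-\bar g_{k-1}),$$

where the last term is absent for $k=0$. Hence $\bar T$ represents $H$ on $\operatorname{span}\{P_ig_0:i\in\mathcal I\}$ in the orthonormal basis $\bar g_k/\|\bar g_k\|$, $k<r$. Its eigenvalues are the distinct numbers $\lambda_{i_l}$. By Lemma 1 with $\rho=0$, the last components of its unit eigenvectors have absolute values

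$$\frac{\|P_{i_l}\bar g_{r-1}\|}{\|\bar g_{r-1}\|}\asymp\frac{c_{[r]}}{c_{i_l}}\gtrsim\tau^{n-1}.$$

The gaps between the $\lambda_i$ are fixed, so the perturbation $T-\bar T$ changes the eigenvalues and unit eigenvectors by $O(\gamma^\nu)$. With (3.1) and (3.7), this gives

$$\mu_l=\lambda_{i_l}+O(\gamma^\nu),\qquad w_l\asymp c_{[r]}/c_{i_l}\asymp c_{i_l}^+/\gamma^+.$$

It follows that $w\gtrsim\tau^{n-1}$ and $\tau^{2n-1}\lesssim\eta_l\le\tau$. By (3.2),

$$P_ig^{(p)}=\prod_{l\le p}\Big(1-\frac{(1-\eta_l)\lambda_i}{\mu_l}\Big)P_ig^++O\big((\gamma^+)^2\big).$$

For $i=i_l$, the $l$th factor equals $\eta_l+O(\gamma^\nu)\asymp\eta_l$. For every other $i$, its absolute value is $\asymp1$. Since $(\gamma^+)^2=o(\tau^{2n-1}\gamma^+)$, all the claims follow. $\square$

**Theorem 3.** *If Assumptions 1 and 2 hold for Method B, then its iterates have Q-order at least $1+a/4$. In particular, $\nu=1/2$ and $a=1/(5n)$ give Q-order at least $1+1/(20n)$. Each late iteration uses at most three function values and two gradients.*

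*Proof.* Put $b=2na$, so that $b<\nu<1$ and $\gamma^b=\tau^{2n}$. Define

$$\mathcal J(g)=\{i:\|P_ig\|\ge\|g\|^{1+b}\}.$$

By (3.5), every late cycle has $\mathcal I\subseteq\mathcal J(g_0)$. For a complete cycle, equality holds, because $c_{[r+1]}\lesssim\gamma^{1+\nu}=o(\gamma^{1+b})$.

*The sets $\mathcal J(g_0)$ stabilize.* Consider first an incomplete late cycle. Since $(\gamma^+)^b\le\tau^{2n}$, relation (3.7) gives $\mathcal I\subseteq\mathcal J(g^+)$. If $i\in\mathcal J(g_0)\setminus\mathcal I$, then (3.6) gives $c_i^+\gtrsim\gamma^{1+b}$. As $\gamma^+=o(\gamma)$, we again have $i\in\mathcal J(g^+)$.

For a complete late cycle, let $g'$ be the gradient at the end of its sweep, whether or not the sweep is interrupted. By Lemma 5, $\|g'\|\lesssim\gamma^+$ and $\|P_ig'\|\gtrsim\tau^{2n-1}\gamma^+$ for $i\in\mathcal I$. So $\mathcal J(g_0)=\mathcal I\subseteq\mathcal J(g')$.

Thus $\mathcal J(g_0)$ is nondecreasing along late cycles, and it eventually equals a fixed set $\mathcal J$. We consider only cycles beyond this point.

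*Late sweeps are not interrupted.* After a complete cycle, every $i\notin\mathcal J=\mathcal I$ satisfies

$$\|P_ig'\|<\|g'\|^{1+b}\lesssim\tau^{2n}\gamma^+.$$

Using (3.11) first at the end of the sweep and then at its earlier steps, we obtain

$$\|P_ig^{(p)}\|\lesssim\tau^{2n}\gamma^+,\qquad i\notin\mathcal I,\tag{3.12}$$

throughout the sweep.

Let $g$ be the gradient before the $l$th attempted step, and let $\alpha$ be its steplength. By (3.10) and (3.12), all components of $g$ with indices outside $\{i_l,\dots,i_r\}$ are $O(\tau\|g\|)$. The remaining components belong to eigenvalues not exceeding $\lambda_{i_l}$, and $\alpha=(1+o(1))/\lambda_{i_l}$. So $\alpha g^THg\le(1+o(1))\|g\|^2$. By (3.2) and $\delta<1/2$, condition (1.4) holds.

*All late cycles are complete.* By Lemma 4, there cannot be $m$ consecutive late incomplete cycles. After a complete cycle and its sweep, (3.10) and (3.12) give

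$$\|g'\|\asymp\tau w\gamma^+,\qquad \|P_{i_l}g'\|\asymp\tau^{r-l}\|g'\|,\quad l=1,\dots,r.\tag{3.13}$$

The next cycle has threshold $\|g'\|^a=o(\tau)$. The argument following (3.8), applied to the list $i_r,\dots,i_1$, shows that its active set contains $\mathcal J$, and hence equals $\mathcal J$. If that cycle were incomplete, Lemma 4 would produce an active set strictly larger than $\mathcal J$, which is impossible. So it is complete, and the claim follows by induction.

*The order.* Consider a late cycle $j$ and its sweep, and write $\tau_j=\gamma_j^a$. By (3.13) for cycle $j-1$ and Lemma 5,

$$c_{i_l}\asymp\tau_{j-1}^{r-l}\gamma_j,\qquad w_l\asymp\tau_{j-1}^{l-1}.$$

By (3.5) and (3.7), each of the first $r-1$ steps of the cycle multiplies the gradient norm by $O(\tau_{j-1})$, and the last step multiplies it by $O(\gamma_j^\nu)$. By (3.10) and (3.12), the corresponding factors in the sweep are $O(\tau_{j-1})$ and $O(\tau_j)$. Hence, for all these steps,

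$$\|g_{k+1}\|\lesssim\gamma_{j-1}^a\|g_k\|.\tag{3.14}$$

On the other hand, (3.7), (3.13) and $w\gtrsim\tau_j^{n-1}$ give $\gamma_{j+1}\gtrsim\tau_j^{2n-1}\gamma_j^{1+\nu}$. By (3.1), $\gamma_{j+1}\ge\gamma_j^2$ for large $j$. The gradient norms eventually decrease by (3.14), so the steps under consideration satisfy $\|g_k\|\ge\gamma_{j+1}\ge\gamma_{j-1}^4$. Substitution in (3.14) yields

$$\|g_{k+1}\|\lesssim\|g_k\|^{1+a/4}.$$

The evaluations in a cycle are counted as in Theorem 2, and a step of a sweep needs one function value and one gradient. $\square$

## 4 An Upper Bound on the Order

We now show that the dependence on $n$ in Theorem 3 is unavoidable. The class of methods considered allows exact line searches, exact plane searches, and parameters of either sign computed from all earlier secant data.

DEFINITION 2. Put $s_{-1}=0$ and $\Pi_k=x_k+\operatorname{span}\{g_k,s_{k-1}\}$. A *deterministic two-term method* chooses $x_{k+1}\in\Pi_k$ as a function of $x_0$ and of the values of $f$ and $\nabla f$ on $\Pi_0\cup\dots\cup\Pi_k$. A method that stops is regarded as repeating its last iterate.

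Methods A and B belong to this class when the line search and the choice of $\hat\beta_k$ are deterministic and use only these values. The following proof uses a resisting oracle in the sense of Nemirovsky and Yudin [17].

**Theorem 4.** *Let $n\ge6$ and $p=\lfloor(n-1)/5\rfloor$. For every deterministic two-term method, there are a uniformly convex function with Lipschitz Hessian, a starting point and a constant $C$ such that*

$$\|x_k-x^*\|\ge\exp(-C\,2^{k/p}),\qquad k\ge0,\tag{4.1}$$

*where $x^*$ is the minimizer.*

*Proof.* Let $H$ be diagonal with distinct entries $\lambda_1,\dots,\lambda_n\in[1,2]$. Let $\psi$ be a smooth function equal to one on $(-\infty,1/4]$ and to zero on $[1,\infty)$. Take $\|x_0\|=1$, $z_0=0$, $F_0(x)=\frac12x^THx$ and a small $\varrho_0>0$. We shall choose $h_j\in[-1,1]^n$ and $0<\varrho_{j+1}\le\varrho_j^2$, and set

$$z_{j+1}=z_j+\varrho_j^2h_j,\qquad F_{j+1}(x)=F_j(x)-\psi\Big(\frac{\|x-z_j\|^2}{\varrho_j^2}\Big)(z_{j+1}-z_j)^TH(x-z_j).$$

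*The limit function.* Let $B_j$ be the open ball with center $z_j$ and radius $\varrho_j$. For small $\varrho_0$, the closure of $B_{j+1}$ lies in the open ball with center $z_j$ and radius $\varrho_j/2$. By induction, $\nabla F_j(x)=H(x-z_j)$ on $B_j$.

The derivatives of $F_{j+1}-F_j$ of order $l\le3$ are $O(\varrho_j^{3-l})$. Those of orders two and three are supported in the disjoint shells $\varrho_j/2\le\|x-z_j\|\le\varrho_j$. Hence $F_j$ converges in $C^2$ to a function $f$ with Lipschitz Hessian. For small $\varrho_0$, the function $f$ and all $F_j$ are uniformly convex. The minimizer of $f$ is $x^*=\lim z_j$, and $\|x^*-z_j\|\le\varrho_j/2$.

Let $k_j$ be the first index for which $\Pi_{k_j}$ meets $B_j$ when the method is applied to $F_j$. If there is no such index, then $F_j$ itself proves the theorem. Otherwise, $x_0,\dots,x_{k_j}$ lie outside $B_j$, and later modifications of the function do not affect them. We choose $h=h_j$ and $\varrho_{j+1}$ so that

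$$k_{j+1}\ge k_j+p.\tag{4.2}$$

*The points reachable in $p$ steps.* At every point $x$, there are an index $i\le j$ and scalars $u_1,u_2$ such that

$$\nabla F_{j+1}(x)=H(x-z_i)+u_1(x-z_i)+u_2H(z_{i+1}-z_i).$$

Consequently, in the run on $F_{j+1}$, every point of $\Pi_{k_j}\cup\dots\cup\Pi_{k_j+p-1}$ is obtained from $(x,s)=(x_{k_j},s_{k_j-1})$ by $p$ operations of the form

$$s\leftarrow\xi_1s+\xi_2H(x-z_i)+\xi_3(x-z_i)+\xi_4H(z_{i+1}-z_i),\qquad x\leftarrow x+s.$$

Fix one of the $(j+1)^p$ possible sequences of indices $i$, and regard all the coefficients as a free vector $\xi\in\mathbb R^{4p}$. The vector $h$ enters these operations only through $H(z_{j+1}-z_j)=\varrho_j^2Hh$. The resulting point therefore satisfies

$$\varrho_j^{-2}(x-z_{j+1})=Y(\xi)-Q_\xi(H)h.\tag{4.3}$$

Here $Y$ and $Q_\xi$ do not depend on $h$, and $Q_\xi$ is a polynomial of degree at most $p$ with $Q_\xi(0)=1$. Each coordinate $Y_l(\xi)$ and each value $Q_\xi(\lambda_l)$ is a polynomial of degree at most $p$ in $\xi$.

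As in Lemma 1(i), Lagrange interpolation gives a constant $c_0\in(0,1]$ such that $|Q_\xi(\lambda_l)|<c_0$ for at most $p$ indices. Since $n-p\ge4p+1$, for every $\xi$ there is a set $\mathcal S$ of $4p+1$ indices with

$$|Q_\xi(\lambda_l)|\ge c_0,\qquad l\in\mathcal S.\tag{4.4}$$

*The choice of $h_j$.* For each set $\mathcal S$ of this size, there is a nonzero polynomial in $4p+1$ variables that vanishes at

$$\big(Y_l(\xi)/Q_\xi(\lambda_l)\big)_{l\in\mathcal S}$$

whenever this point is defined. Indeed, a polynomial of degree at most $D$ in each variable has $(D+1)^{4p+1}$ coefficients. After multiplication by $\prod_{l\in\mathcal S}Q_\xi(\lambda_l)^D$, the required identity in $\xi$ follows from at most $(p(4p+1)D+1)^{4p}$ homogeneous linear conditions on them. A nonzero solution exists for some $D$ depending only on $p$.

Regard each such polynomial as a polynomial on $\mathbb R^n$ depending only on the coordinates in $\mathcal S$. Let $W$ be their product over all sets $\mathcal S$ and all index sequences. Then $W\ne0$, and its degree is at most $N_j=C_1(j+1)^p$, where $C_1\ge1$ depends only on $n$.

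Markov's inequality states that a univariate polynomial $P$ of degree at most $N$ satisfies $\max|P'|\le N^2\max|P|$ on $[-1,1]$. Let $h^\circ$ maximize $|W|$ on $[-1,1]^n$. Applying the inequality in each coordinate shows that $W(h)\ne0$ whenever $h\in[-1,1]^n$ and $\|h-h^\circ\|_\infty<1/(nN_j^2)$. This set contains an open cube of side $1/(nN_j^2)$. Let $h_j$ be its center, and put

$$\varrho_{j+1}=\frac{c_0\varrho_j^2}{2nN_j^2}.\tag{4.5}$$

Suppose that a point (4.3) belongs to $B_{j+1}$, and choose $\mathcal S$ as in (4.4). For each $l\in\mathcal S$, replace the $l$th coordinate of $h_j$ by $Y_l(\xi)/Q_\xi(\lambda_l)$. This gives a zero of $W$. By (4.3)–(4.5), its distance from $h_j$ in the maximum norm is less than $1/(2nN_j^2)$, which contradicts the choice of $h_j$. This proves (4.2).

*The rate.* From (4.5),

$$\log(1/\varrho_{j+1})=2\log(1/\varrho_j)+O(\log(j+2)),$$

so $\log(1/\varrho_j)=O(2^j)$. Given $k$, let $j=\lceil k/p\rceil$. By (4.2), $k\le k_j$. Hence $x_k\notin B_j$ and $\|x_k-x^*\|\ge\varrho_j/2$, which proves (4.1). $\square$

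**Corollary 1.** *Let $q_n$ be the supremum of the numbers $q$ for which some deterministic two-term method reaches the minimizer or has Q-order at least $q$, for every starting point and every uniformly convex function on $\mathbb R^n$ with Lipschitz Hessian. For $n\ge6$,*

$$1+\frac1{20n}\le q_n\le2^{1/\lfloor(n-1)/5\rfloor}.$$

*In particular, $q_n=1+\Theta(1/n)$.*

*Proof.* The lower bound follows from Theorems 1 and 3. A sequence of Q-order at least $q$ satisfies $\|x_k-x^*\|\le\exp(-cq^k)$ for some $c>0$ and all large $k$. Comparison with (4.1) gives the upper bound. $\square$

## 5 Conclusions

We showed that the aim behind the hybrid methods of [1, 2], following the Newton direction with a two-term recurrence, can be attained asymptotically at every step near a minimizer with positive definite, Lipschitz continuous Hessian. The result does not depend on the hybridization parameter. It comes from the way each restart cycle ends, which makes the cycles carry out the power method on the gradient. A second method attains Q-order $1+1/(20n)$, and the excess over one is optimal, up to a constant factor, in the class of Definition 2.

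The correction has a price: our bound for a cycle of Method A has exponent $1+\nu$, for any prescribed $\nu<1$, instead of the exponent $2$ in [5]. The neighborhood in which the estimates apply depends on $n$ and on the gaps between the eigenvalues, and it may be very small. We report no computations and make no claim about performance in floating point arithmetic.

It would be interesting to determine the constant in Corollary 1, and to decide whether the same rates can be guaranteed when every line search, including the last one of each cycle, is exact.

## References

[1] N. Andrei. Another hybrid conjugate gradient algorithm for unconstrained optimization. *Numer. Algorithms*, **47**(2):143–156, 2008.

[2] S. Babaie-Kafaki and N. Mahdavi-Amiri. Two modified hybrid conjugate gradient methods based on a hybrid secant equation. *Math. Model. Anal.*, **18**(1):32–52, 2013.

[3] A.S. Berahas, F.E. Curtis and B. Zhou. Limited-memory BFGS with displacement aggregation. *Math. Program.*, **194**:121–157, 2022.

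[4] C. de Boor and E.B. Saff. Finite sequences of orthogonal polynomials connected by a Jacobi matrix. *Linear Algebra Appl.*, **75**:43–55, 1986.

[5] A.I. Cohen. Rate of convergence of several conjugate gradient algorithms. *SIAM J. Numer. Anal.*, **9**(2):248–259, 1972.

[6] H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. *IBM J. Res. Develop.*, **16**(4):431–433, 1972.

[7] Y.H. Dai and Y. Yuan. A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.*, **10**(1):177–182, 1999.

[8] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[9] R. De Asmundis, D. di Serafino, F. Riccio and G. Toraldo. On spectral properties of steepest descent methods. *IMA J. Numer. Anal.*, **33**(4):1416–1435, 2013.

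[10] R.S. Dembo and T. Steihaug. Truncated-Newton algorithms for large-scale unconstrained optimization. *Math. Program.*, **26**:190–212, 1983.

[11] J.E. Dennis and J.J. Moré. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, **28**:549–560, 1974.

[12] R. Fletcher. A limited memory steepest descent method. *Math. Program.*, **135**:413–436, 2012.

[13] G.H. Golub and J.H. Welsch. Calculation of Gauss quadrature rules. *Math. Comp.*, **23**:221–230, 1969.

[14] W.W. Hager and H. Zhang. A survey of nonlinear conjugate gradient methods. *Pac. J. Optim.*, **2**(1):35–58, 2006.

[15] M.R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards*, **49**:409–436, 1952.

[16] S. Karimi and S. Vavasis. Nonlinear conjugate gradient for smooth convex functions. *Math. Program. Comput.*, **16**, 2024. arXiv:2111.11613.

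[17] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[18] J. Nocedal and S.J. Wright. *Numerical Optimization*. Springer, New York, second edition, 2006.

[19] M.J.D. Powell. Some convergence properties of the conjugate gradient method. *Math. Program.*, **11**:42–49, 1976.

[20] K. Ritter. On the rate of superlinear convergence of a class of variable metric methods. *Numer. Math.*, **35**:293–313, 1980.
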